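# Exact, Stable and Gaussian Phases in the Solution Count of Random $k$-CNF-XOR Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A random XOR-clause halves the number of solutions of a formula in expectation. Dudek, Meel and Vardi located the density at which a random $k$-CNF-XOR formula runs out of solutions. We ask how accurate the halving is before that point. For every $k\ge2$ and every positive density at which the $k$-CNF part is satisfiable with high probability, we find three phases, each lasting a linear number of XOR-clauses. First the halving is exact. Next there is an error, but it is exponentially smaller than its standard deviation, and for most $\alpha\in(0,2)$ there is a point at which its law is asymptotically $\alpha$-stable. Finally the error is Gaussian. We locate the phases through the Fourier spectrum of the $k$-CNF part. For $k$-clause densities below $1/(k(k-1))$, the phase boundaries converge to explicit curves and the stable law holds throughout the middle phase. At higher densities we do not prove that the boundaries converge, or that the passage to the Gaussian phase is sharp.

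## 1 Introduction

Hashing-based model counters estimate the number of solutions of a formula $F$ by adding $m$ random XOR-clauses, counting the survivors, and multiplying by $2^m$ [GSS06, CMV13]. This application led Dudek, Meel and Vardi [DMV16] to study random $k$-CNF-XOR formulas, which have $rn$ random $k$-clauses and $sn$ random variable-width XOR-clauses over $n$ variables. For small $r$ they showed that satisfiability is lost at $s=\phi_k(r)$, the free-entropy density of the $k$-CNF part. Their follow-up work concerns solver runtime and the distances between solutions [DMV17].

Their argument uses two facts about the number of survivors: given $F$, its mean is $\lambda=2^{-m}\#F$ and its variance is at most $\lambda$. Much is now known about $\#F$, and hence about the mean [AM14, ACH+21, HLY27]. The variance is exactly $(1-2^{-m})\lambda$, whatever $F$ is. This suggests that the count typically misses its mean by about $\sqrt\lambda$, and that nothing happens inside the satisfiable region. To our knowledge, nobody has asked whether this is so. It is not: the satisfiable region contains further phase-transitions that the first two moments cannot see.

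Several lines of work are related. Refined analyses of linear hashing give upper bounds on deviations that hold for all cells, or many tests, at once [DD22, DLM+26]. Writing the error as a sum of Fourier coefficients over a random subspace is standard; see [GOS+11], and [Tho26] for XOR hashing. Discarding large coefficients before computing a variance is the idea behind Count-Sketch [CCF04], and our Lemma 7 is an instance of it. The closest phenomenon we know is in numerical integration. There, Pan and Owen [PO23] showed that for analytic integrands the median error of a randomly scrambled net is far below its standard deviation. A passage from stable to Gaussian laws is known for sums of *independent* random exponentials [BKL02, BBM05], and we borrow the exponential tilting used in that setting.

Our summands are only pairwise independent, and this does not determine a limit law. The main work is to extract the missing independence from the small components of the $k$-CNF formula, without any information about its giant component. Our contributions are as follows.

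1. We determine (Section 4.2), up to a bounded number of clauses, how long XOR-clauses halve the count exactly.
2. We prove (Section 4.3) stable limit laws for the error in the next phase. They hold for most indices $\alpha\in(0,2)$ at every satisfiable density, and for all of them when $r<1/(k(k-1))$.
3. We prove (Section 4.4) a central limit theorem for the count whenever $\lambda\to\infty$. The limiting variance is the Fourier mass of the parities whose bias is at most $\lambda^{-1/2}$.
4. We compute (Section 4.5) the phase boundaries for $r<1/(k(k-1))$, and conjecture (Section 5) that they exist at higher densities.

## 2 Notations and Preliminaries

We identify assignments with vectors in $\mathbb F_2^n$, and write $\log$ for $\log_2$. The random formula $F=F_k(n,rn)$ has $\lceil rn\rceil$ independent uniform $k$-clauses, each on $k$ distinct variables. A conjunction $Q$ of $m$ uniform XOR-clauses is a system $Ax=b$, with $A\in\mathbb F_2^{m\times n}$ and $b\in\mathbb F_2^m$ uniform and independent. For $m=\lceil sn\rceil$, the formula $F\wedge Q$ is the $k$-CNF-XOR formula $\psi_k(n,rn,sn)$ of [DMV16]. We also allow $m$ to depend on $F$. An event holds *w.h.p.* if its probability tends to 1.

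There is a threshold $r_k\ge1$ below which $F$ is satisfiable w.h.p. and above which it is unsatisfiable w.h.p. [CR92, Goe96, DSS22, Car26]. Our proofs use only that $F$ is satisfiable w.h.p. at the density considered.

Let $H$ be a satisfiable formula over $n$ variables with solution set $S$. Put
$$\lambda=2^{-m}\#H,\qquad \varepsilon=\frac{\#(H\wedge Q)}{\lambda}-1 .$$
Thus $\varepsilon$ is the relative error of the hashing estimate. Its standard deviation is $\sqrt{(1-2^{-m})/\lambda}$. Let $\gamma$ be the smallest median of $|\varepsilon|$ for the given $H$, and read $\varepsilon/\gamma$ as 0 if $\gamma=0$.

The *bias* of a parity $u\in\mathbb F_2^n$ is
$$\beta(u)=\frac1{|S|}\sum_{x\in S}(-1)^{u\cdot x}.$$
Let $\Sigma=\{u:\beta(u)\ne0\}$. The *level* of $u\in\Sigma$ is $\ell(u)=-\log|\beta(u)|$, which lies in $[0,n]$. For $\alpha\ge0$ define a probability distribution on $\Sigma$ by
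$$\pi_\alpha(u)=|\beta(u)|^\alpha/Z_\alpha,\qquad Z_\alpha=\sum_{u\in\Sigma}|\beta(u)|^\alpha .$$
Let $\mu_\alpha$ and $V_\alpha$ be the mean and variance of $\ell$ under $\pi_\alpha$, and set
$$m_\alpha=n-(\text{Shannon entropy of }\pi_\alpha\text{ in bits}).$$
So $m_0=n-\log|\Sigma|$ measures Fourier sparsity, and $n-m_2$ is the Fourier entropy. Parseval's identity gives $Z_2=2^n/\#H$. We also need
$$\nu=\pi_2\{u:|\beta(u)|\le\lambda^{-1/2}\}.$$

The *components* of a formula are those of its variable–clause incidence graph. A *tree* is a $k$-CNF formula whose incidence graph is a tree; a lone variable counts as a tree. Formulas are *isomorphic* if they differ by renaming and negating variables. This affects neither the distribution of levels nor the law of $\varepsilon$. Since $\beta$ is a product over components, $\pi_\alpha$ is a product measure, and $m_\alpha,\mu_\alpha,V_\alpha$ are sums over components.

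Let $\mathcal S_\alpha$ be the symmetric $\alpha$-stable law, scaled so that its absolute value has median 1. Distances between laws are Lévy distances. Convergence *given $F$* means that the distance between the conditional law and its target tends to 0 in probability.

## 3 Small Examples

Three small trees illustrate the definitions. Two of them are used in the proofs.

**One clause.** The solution set is $\mathbb F_2^k$ minus a point, so $|\beta(u)|=1/(2^k-1)$ for every $u\ne0$. Put $a=\log(2^k-1)$. Under $\pi_\alpha$, the level is $a$ with probability
$$q_\alpha=\frac1{1+(2^k-1)^{\alpha-1}}$$
and is 0 otherwise. The entropy of $\pi_0$ is $k$, and that of $\pi_2$ is $k-(1-2^{1-k})a$.

**Two clauses that agree.** The tree $(x\vee y_1\vee\dots\vee y_{k-1})\wedge(x\vee z_1\vee\dots\vee z_{k-1})$ has $B=2^{2k-1}-2^k+1$ solutions. The parity $y_1+z_1$ has bias $1/B$. Since $B\equiv2^{k-1}\pmod{2^k-1}$, the integers $B$ and $2^k-1$ are coprime. Hence $\log B/a$ is irrational.

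**Two clauses that disagree.** If $x$ is negated in one of these two clauses, the parity $y_1+z_1$ has bias 0. This tree therefore has $m_0>0$, although it has no unconstrained variable. So exact halving will last longer than the unconstrained variables can explain.

As $r\to0$, all but an $O(r^2)$ fraction of the variables are isolated or lie in one-clause components. Each boundary in Theorem 2 below therefore has the form $s=1-Lr+O(r^2)$, with the following slopes $L$.

| Boundary | $L$ | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|---|
| exact / stable | $k$ | 2 | 3 | 5 |
| stable / Gaussian | $k-(1-2^{1-k})a$ | 1.208 | 0.894 | 0.355 |
| satisfiable / unsatisfiable | $k-a$ | 0.415 | 0.193 | 0.046 |

## 4 Establishing the Phase-Transitions

Theorem 1 describes the three phases at every satisfiable density. All quantities in it refer to $H=F$.

**Theorem 1.** *Let $k\ge2$, and let $r>0$ be such that $F$ is satisfiable w.h.p.*

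*(a) Add XOR-clauses one at a time, and let $\tau$ be the index of the first that does not halve the count exactly. Then $\tau-m_0$ is bounded in probability.*

*(b) For each $\alpha\in(0,2)$ there is $c>0$ such that, for any choice of $m\le m_\alpha$, w.h.p. $|\varepsilon|\le2^{-cn}\lambda^{-1/2}$.*

*(c) For each $\eta>0$, w.h.p. $F$ has the following property. For all $\alpha\in(0,2)$ outside a set of measure at most $\eta$, the conditional law of $\varepsilon/\gamma$ at $m=\lceil m_\alpha\rceil$ is within $\eta$ of $\mathcal S_\alpha$.*

*(d) Suppose that $\lambda\to\infty$. Given $F$, the law of $\sqrt\lambda\,\varepsilon$ is within $o(1)$ of $N(0,\nu)$. If also $m\ge m_\alpha$ for a fixed $\alpha>2$, it tends to $N(0,1)$.*

*(e) There is $c>0$ such that w.h.p.*
$$m_0\ge cn,\qquad m_{2+c}\le\log\#F-cn,$$
$$m_{\alpha'}-m_\alpha\ge c(\alpha'^2-\alpha^2)n\quad\text{for all }0\le\alpha<\alpha'\le2.$$

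*Proof.* By Lemma 3 and the remark after it, it suffices to treat the deterministic *rich* sequences defined there. Parts (a), (b), (d) and (e) are then Lemmas 6, 7, 13 and 5 respectively. For (c), Lemma 5(a) shows that $\{\alpha:V_\alpha>Kn\}$ has measure at most $1/(K\ln2)$. Apply Lemma 10 with $K$ large. ∎

Theorem 2 makes the picture explicit at low density. For a tree $T$ with $j$ clauses and $v$ variables, let
$$c_T=\frac{2^v}{|\mathrm{Aut}\,T|}\Big(\frac{k!\,r}{2^k}\Big)^je^{-krv},$$
where $\mathrm{Aut}\,T$ is the group of signed permutations of the variables that preserve $T$. Summing over isomorphism classes of trees, put
$$s_\alpha=\sum_Tc_T\,m_\alpha(T),\qquad e_\alpha=\sum_Tc_T\,\mu_\alpha(T),\qquad\phi=\sum_Tc_T\log\#T .$$

**Theorem 2.** *Let $k\ge2$ and $0<r<1/(k(k-1))$. Then $s_\alpha$ is continuous and strictly increasing in $\alpha$, and $0<s_0<s_2<\phi=\phi_k(r)$. Let $m=\lceil sn\rceil$.*

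*(a) If $s<s_0$, then w.h.p. $\#\psi_k(n,rn,sn)=2^{-m}\#F$.*

*(b) If $s=s_\alpha$ with $0<\alpha<2$, then given $F$ the law of $\varepsilon/\gamma$ tends to $\mathcal S_\alpha$. Moreover $\frac1n\log|\varepsilon|\to-e_\alpha$ in probability, and $e_\alpha>(\phi-s)/2$.*

*(c) If $s_2<s<\phi$, then given $F$ the law of $\sqrt\lambda\,\varepsilon$ tends to $N(0,1)$.*

*Proof.* This combines the same lemmas with Lemma 14. The details are in Section 4.5. ∎

### 4.1 Rich Formulas and Their Spectra

We first isolate the only property of $F$ that Theorem 1 needs. A sequence $(H_n)$ of satisfiable formulas, with $H_n$ over $n$ variables, is *rich* if the following holds. For each tree $T$ there is $\delta_T>0$ such that, for all large $n$, at least $\delta_Tn$ components of $H_n$ are isomorphic to $T$. The index $n$ may range over any infinite set.

**Lemma 3.** *For every $r>0$ and every tree $T$, w.h.p. $F$ has $(c_T+o(1))n$ components isomorphic to $T$.*

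*Proof.* Let $R=\lceil rn\rceil$, and write $(n)_v$ for a falling factorial. The expected number of such components is
$$\frac{(n)_v\,2^v}{|\mathrm{Aut}\,T|}\cdot\frac{(R)_j}{\big(2^k\binom nk\big)^j}\cdot\left(\frac{\binom{n-v}k}{\binom nk}\right)^{R-j}\sim c_Tn .$$
Changing one clause changes this number by at most $2k+2$, so Azuma's inequality applies. ∎

There are countably many trees. So, if $F$ is satisfiable w.h.p., every subsequence has a further subsequence along which $F$ is almost surely rich, with $\delta_T=c_T/2$. Limit statements for rich sequences therefore hold for $F$ in probability.

Until Section 4.5, $H=H_n$ is rich and probabilities are over $Q$. Positive constants $c,C$ may depend on $k$, the $\delta_T$ and any fixed parameters.

The next lemma expresses the error through the biases. For $y\in\mathbb F_2^m$ write $u_y=A^{\mathsf T}y$.

**Lemma 4.** *We have*
$$\varepsilon=\sum_{y\ne0}(-1)^{y\cdot b}\beta(u_y).\tag1$$
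*For linearly independent $y_1,\dots,y_j$, the pairs $(u_{y_i},\,y_i\cdot b)$ are independent and uniform. In particular, the terms of (1) are pairwise independent and symmetric.*

*Proof.* Sum the identity $\mathbf 1[Ax=b]=2^{-m}\sum_y(-1)^{y\cdot(Ax+b)}$ over $x\in S$ and divide by $\lambda$. The term $y=0$ contributes 1. For the second claim, linearly independent combinations of the rows of $(A\mid b)$ are independent and uniform. ∎

We now collect the properties of the spectrum. Put
$$G(\alpha)=2\mu_\alpha+m_\alpha-\log\#H .$$
This quantity will measure how far the typical error lies below its standard deviation.

**Lemma 5.**

*(a) We have $\log Z_\alpha=n-m_\alpha-\alpha\mu_\alpha$, and*
$$\frac{d\mu_\alpha}{d\alpha}=-V_\alpha\ln2,\qquad\frac{dm_\alpha}{d\alpha}=\alpha V_\alpha\ln2,\qquad\int_0^\infty V_\alpha\,d\alpha\le\frac n{\ln2}.$$

*(b) Uniformly in $\alpha\in[0,3]$ and $x\in\mathbb R$, we have $\mu_\alpha\ge cn$, $V_\alpha\ge cn$, and*
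$$\pi_\alpha\{x\le\ell\le x+1\}\le C/\sqrt n.\tag2$$

*(c) $G(\alpha)\ge c(\alpha-2)^2n$ for $\alpha\in[0,3]$, and the inequalities of Theorem 1(e) hold for $H$.*

*Proof.* (a) Average $-\log\pi_\alpha=\alpha\ell+\log Z_\alpha$ under $\pi_\alpha$, and then differentiate. The integral is bounded because $0\le\mu_\alpha\le n$.

(b) The one-clause components contribute $a\cdot\mathrm{Bin}(M,q_\alpha)$ to $\ell$, where $M\ge cn$ and $q_\alpha$ is bounded away from 0 and 1. The rest of $\ell$ is nonnegative and independent of this part. Each point probability of the binomial is $O(n^{-1/2})$.

(c) Parseval's identity and (a) give $G(2)=0$, and
$$G(\alpha)=\ln2\int_2^\alpha(t-2)V_t\,dt .$$
The bound on $G$, and the bound on $m_{\alpha'}-m_\alpha$, now follow from $V_t\ge cn$. Each isolated variable contributes 1 to $m_0$ and no component contributes a negative amount, so $m_0\ge cn$. Finally, for $\alpha\in[2,3]$ we have $G(\alpha)\le(\alpha-2)(\mu_2-\mu_\alpha)\le(\alpha-2)n$. Hence $\log\#H-m_\alpha=2\mu_\alpha-G(\alpha)\ge cn$ when $\alpha$ is close enough to 2. ∎

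### 4.2 A Proof for the Exact Phase

Call $y\ne0$ a *hit* if $u_y\in\Sigma$. Without hits there is no error. We show that the first hits cannot cancel, because their levels are far apart.

**Lemma 6.** *For every $m$, $\Pr(\tau\le m)\le2^{m-m_0}$. For each fixed $j\ge1$, $\Pr(\tau>\lceil m_0\rceil+j)\le2^{1-j}+o(1)$.*

*Proof.* The number $X$ of hits has mean $(2^m-1)2^{-m_0}$. If $X=0$, then no prefix of $Q$ has a hit either, so $\tau>m$ by (1). This gives the first claim.

Now let $m=\lceil m_0\rceil+j$, so that $2^{j-1}\le\mathsf EX\le2^{j+1}$. By pairwise independence, $\Pr(X=0)\le1/\mathsf EX\le2^{1-j}$.

Given that two distinct vectors are hits, their parities are independent with law $\pi_0$. By (2), the expected number of pairs of hits whose levels differ by at most $n^{1/4}$ is $O(n^{-1/4})$. Also $X\le n$ w.h.p. So, outside an event of probability $2^{1-j}+o(1)$, one term of (1) is larger in absolute value than all the others together. Then $\varepsilon\ne0$ and $\tau\le m$. ∎

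A truncated version of the same count bounds the error beyond $m_0$.

**Lemma 7.** *Fix $\alpha\in(0,2)$. If $m\le m_\alpha$, then w.h.p. $|\varepsilon|\le2^{-cn}\lambda^{-1/2}$.*

*Proof.* Let $t>0$. Some term of (1) exceeds $t$ in absolute value with probability at most $2^{m-n}Z_\alpha t^{-\alpha}$. The sum of the terms of absolute value at most $t$ has second moment at most $2^{m-n}Z_\alpha t^{2-\alpha}$. By Lemma 5(a),
$$\Pr(|\varepsilon|>t)\le2\cdot2^{m-m_\alpha-\alpha\mu_\alpha}\,t^{-\alpha}.$$
Take $t=n\,2^{-\mu_\alpha+(m-m_\alpha)/\alpha}$. The right side is then $2n^{-\alpha}$, and
$$\log(t\sqrt\lambda)=\log n-\tfrac12G(\alpha)+\big(\tfrac1\alpha-\tfrac12\big)(m-m_\alpha)\le-cn.\qquad∎$$

### 4.3 A Proof for the Stable Phase

The plan is to show that the largest terms of (1) form a Poisson process with a power-law intensity. Lemma 8 identifies the intensity. Lemma 9 shows that linear relations among these terms are rare.

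Fix $K>1$. In this subsection, estimates are uniform over all $\alpha\in[1/K,\,2-1/K]$ with $V_\alpha\le Kn$. Write $Y=\ell-\mu_\alpha$.

**Lemma 8.** *There is $\rho=\rho(n,\alpha)\in[c,C]$ such that, for every fixed bounded interval $I$ and every sequence $x_n=O(\log n)$,*
$$\sqrt n\,\pi_\alpha\{Y\in x_n+I\}=\rho\,|I|+o(1).$$

*Proof.* Choose $M=\lceil cn\rceil$ disjoint pairs of components. Each pair consists of a single clause and a tree of two agreeing clauses. Write $Y=Y_0+Y_1$, where $Y_0$ is the centered contribution of these pairs. Then $Y_1$ is independent of $Y_0$, has mean 0, and has variance at most $Kn$.

For $Y_0$ we follow the proof of the nonlattice local limit theorem [Sto65], keeping track of uniformity in $\alpha$. The level of one pair takes finitely many values. Their probabilities are continuous in $\alpha\in[0,2]$ and bounded below. The values include $0$, $a$ and $\log B$, so by Section 3 they lie in no lattice.

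Let $\chi$ be the characteristic function of the centered level of one pair, and let $\zeta^2$ be its variance. Uniformly in $\alpha$:

- $\chi(\theta/\sqrt M)^M-e^{-\zeta^2\theta^2/2}\to0$ for each $\theta$;
- $|\chi(\theta)|\le e^{-c\theta^2}$ near 0;
- $|\chi|$ is bounded away from 1 on each compact set that avoids 0.

Let $\varphi$ be the density of $N(0,\zeta^2)$. If $h$ is continuous and integrable with compactly supported Fourier transform, then Fourier inversion gives
$$\sup_x\Big|\sqrt M\,\mathsf Eh(Y_0-x)-\varphi(x/\sqrt M)\int h\Big|\to0 .$$
The indicator of $I$ lies between two such functions whose integrals are arbitrarily close to $|I|$. So the same limit holds for that indicator.

Averaging over $Y_1$ proves the claim with $\rho=\sqrt{n/M}\;\mathsf E\varphi(Y_1/\sqrt M)$. This is bounded above because $\varphi$ is, and bounded below by Chebyshev's inequality for $Y_1$. ∎

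**Lemma 9.** *Let $\mathcal B\subseteq\Sigma$ satisfy $1/|\mathcal B|\le n\,\pi_\alpha(u)$ for all $u\in\mathcal B$. For each fixed $i\ge2$, the sum of $i$ independent uniform elements of $\mathcal B$ lies in $\mathcal B$ with probability $o(1)$.*

*Proof.* Let $w(u)$ be the fraction of one-clause components on which $u$ is nonzero. Under $\pi_\alpha$, the restriction of $u$ to such a component can be generated as follows: it is set to 0 with some probability $\omega$, and is otherwise uniform on $\mathbb F_2^k$. Here $q_\alpha=(1-2^{-k})(1-\omega)$, and $\omega$ is bounded away from 0 and 1.

For a sum of $i$ independent samples, $\omega$ is replaced by $\omega^i$. The mean of $w$ is then at least $q_\alpha+2\eta$, where $\eta=\frac12(1-2^{-k})\,\omega(1-\omega)$.

Let $\mathcal B_1=\{u\in\mathcal B:w(u)>q_\alpha+\eta\}$. Hoeffding's inequality gives $|\mathcal B_1|/|\mathcal B|\le ne^{-cn}$. The sum in the lemma takes each value with probability at most $1/|\mathcal B|$, so it lies in $\mathcal B_1$ with probability at most $ne^{-cn}$. Comparing with $i$ samples from $\pi_\alpha$ and using Hoeffding's inequality again, it lies in $\mathcal B\setminus\mathcal B_1$ with probability at most $n^ie^{-cn}$. ∎

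**Lemma 10.** *If $|m-m_\alpha|\le1$, then the distance between the law of $\varepsilon/\gamma$ and $\mathcal S_\alpha$ tends to 0, and $\log\gamma=-\mu_\alpha+O(\log n)$.*

*Proof.* By compactness we may consider a sequence $\alpha=\alpha_n$ that converges to some $\bar\alpha\in(0,2)$.

*The intensity.* By Lemma 5(a), $\pi_\alpha(u)=2^{m_\alpha-n}2^{-\alpha Y(u)}$. So for $\mathcal B\subseteq\Sigma$, the expected number of $y\ne0$ with $u_y\in\mathcal B$ is
$$\theta\sum_{u\in\mathcal B}\pi_\alpha(u)\,2^{\alpha Y(u)},\qquad\text{where }\theta=(2^m-1)2^{-m_\alpha}\in[\tfrac14,2].$$
Define $x_n=O(\log n)$ by $\theta\rho\,2^{\alpha x_n}=\sqrt n$. Put $t(u)=Y(u)-x_n$ and $\gamma'=2^{-\mu_\alpha-x_n}$. Then (1) becomes
$$\varepsilon/\gamma'=\sum_{\text{hits }y}\sigma_y\,2^{-t(u_y)},\qquad\sigma_y=(-1)^{y\cdot b}\operatorname{sgn}\beta(u_y).$$
Apply Lemma 8 to a fine partition of a bounded interval $I$. The expected number of hits with $t(u_y)\in I$ tends to $\int_I2^{\bar\alpha t}dt$. By (2), the expected number with $t(u_y)\in[j,j+1)$ is at most $C2^{\alpha j}$, for every integer $j$.

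*Truncation.* Let $D$ be a large fixed integer. A hit with $t<-D$ exists with probability $O(2^{-\alpha D})$. The terms with $t>D$ have a sum of variance $O(2^{-(2-\alpha)D})$. Both bounds tend to 0 as $D\to\infty$, uniformly in $n$. It remains to treat the hits with $u_y$ in $\mathcal B=\{u:|t(u)|\le D\}$.

*Poisson convergence.* We compute the joint factorial moments of the points $(t(u_y),\sigma_y)$. These are sums over $j$-tuples of distinct nonzero vectors $y$.

Since $m\to\infty$, there are $(1-o(1))2^{mj}$ linearly independent tuples. By Lemma 4, their contribution tends to the corresponding moment of a Poisson process with intensity $2^{\bar\alpha t}dt$ and independent fair signs.

A tuple of rank $p<j$ is specified by $p$ basis vectors and $O(1)$ further choices. One of its entries is the sum of $i\ge2$ of the basis vectors. The contribution of such tuples is therefore at most
$$O\big((2^{m-n}|\mathcal B|)^p\big)\cdot\max_{2\le i\le p}\Pr(\text{a sum of }i\text{ independent uniform elements of }\mathcal B\text{ lies in }\mathcal B).$$
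The first factor is bounded. On $\mathcal B$ the weights $\pi_\alpha(u)$ vary by a bounded factor, and $\pi_\alpha(\mathcal B)\ge c/\sqrt n$ by Lemma 8. So Lemma 9 applies, and the second factor is $o(1)$. The points therefore converge to the Poisson process.

*The limit.* Letting $D\to\infty$, we obtain
$$\mathsf Ee^{iz\varepsilon/\gamma'}\to\exp\Big(-\int_{\mathbb R}\big(1-\cos(z2^{-t})\big)2^{\bar\alpha t}dt\Big)=e^{-C_{\bar\alpha}|z|^{\bar\alpha}}$$
with $0<C_{\bar\alpha}<\infty$. This is a symmetric stable law, which has a positive continuous density. Hence $\gamma/\gamma'$ converges to the median of its absolute value, and both claims follow. ∎

### 4.4 A Proof for the Gaussian Phase

Small biases alone do not force a Gaussian limit. For the zero set of a nondegenerate quadratic form, the normalized error clusters around 0 and the numbers $\pm2^{j/2}$. We use small biases only to control four moments. A single, specially shaped component then splits the count into independent parts.

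Put $d=n-m$. For a real function $g$ on $\mathbb F_2^n$, let $\hat g(u)=2^{-n/2}\sum_xg(x)(-1)^{u\cdot x}$. Norms are taken with respect to counting measure. Define
$$W(g)=2^{m/2}\Big(\sum_{Ax=b}g(x)-2^{-m}\sum_xg(x)\Big)=2^{d/2}\sum_{y\ne0}(-1)^{y\cdot b}\hat g(u_y),$$
$$\kappa(g)=2^d\|\hat g\|_4^4+2^m\|g\|_4^4 .$$
For $f=\mathbf 1_S/\sqrt{|S|}$ we have $W(f)=\sqrt\lambda\,\varepsilon$ and $\hat f^{\,2}=\pi_2$.

**Lemma 11.** *We have $\mathsf E[W(g)\mid A]=0$. The random variable $\mathsf E[W(g)^2\mid A]$ has mean $(1-2^{-m})\|g\|_2^2$ and variance at most $\kappa(g)$. Moreover,*
$$\mathsf EW(g)^4\le3\|g\|_2^4+\kappa(g).$$

*Proof.* The first claim is immediate. The second follows from $\mathsf E[W(g)^2\mid A]=2^d\sum_{y\ne0}\hat g(u_y)^2$ and pairwise independence.

In the fourth moment, averaging over $b$ leaves only the quadruples of nonzero vectors with $y_1+y_2+y_3+y_4=0$. Quadruples with four equal entries contribute at most $2^d\|\hat g\|_4^4$. Those made of two distinct pairs contribute at most $3\|g\|_2^4$. In every other quadruple, $y_1,y_2,y_3$ are linearly independent, and
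$$\mathsf E\prod_i\hat g(u_{y_i})=2^{-3n}\sum_{u_1+\dots+u_4=0}\ \prod_i\hat g(u_i)=2^{-2n}\|g\|_4^4 .$$
These contribute at most $2^{2d+3m-2n}\|g\|_4^4=2^m\|g\|_4^4$. ∎

The next lemma supplies the component. Let $p_j\in\mathbb F_2^{J-1}$, for $0\le j<J$, be the string whose last $j$ entries are 1 and whose other entries are 0. These $J$ strings are affinely independent.

**Lemma 12.** *For every $J\ge3$ there is a tree $T$ with distinguished variables $x_1,\dots,x_{J-1}$ and the following property. In a uniform solution of $T$, these variables equal each $p_j$ with probability at most $2/J$, and equal none of the $p_j$ with probability at most $1/J$.*

*Proof.* Take the clauses
$$\neg x_i\vee x_{i+1}\vee z_{i,1}\vee\dots\vee z_{i,k-2},\qquad1\le i\le J-2 .$$
For each variable $z=z_{i,l}$, add $L$ clauses, each consisting of $\neg z$ and $k-1$ new variables. Making $z$ true multiplies the number of extensions to these new variables by $(1-2^{1-k})^L$. As $L\to\infty$, the probability that every $z$ is false tends to 1. Given that event, $x$ is uniform on the $p_j$. So a large $L$ suffices. ∎

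**Lemma 13.** *If $\lambda\to\infty$, then the distance between the law of $\sqrt\lambda\,\varepsilon$ and $N(0,\nu)$ tends to 0. If $m\ge m_\alpha$ for a fixed $\alpha>2$, then $\nu\to1$.*

*Proof.* Fix $J$, and choose a component $T$ as in Lemma 12. Let it have $v$ variables. Write $H=H'\wedge T$ and $f=f'\otimes f_T$. The sequence $H'$ is still rich.

*Removing the large coefficients.* Let $\xi(u)=2^d\hat f'(u)^2$. Split $f'=g+h$, where $\hat g$ is the part of $\hat f'$ on $\{\xi\le1\}$. Let $\mathsf E'$ denote expectation under the distribution $\hat f'^{\,2}$.

By (2), each event $\{2^j\le\xi<2^{j+1}\}$ has probability $O(n^{-1/2})$ under this distribution. Summing geometric series gives
$$2^d\|\hat g\|_4^4=\mathsf E'[\xi;\,\xi\le1]=o(1),$$
$$2^{-d}\,|\mathrm{supp}\,\hat h|=\mathsf E'[\xi^{-1};\,\xi>1]=o(1),$$
$$2^{m/2}\|h\|_\infty\le2^{v/2}\,\mathsf E'[\xi^{-1/2};\,\xi>1]=o(1).$$
The last line uses $\|h\|_\infty\le2^{-(n-v)/2}\|\hat h\|_1$.

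By the second estimate, w.h.p. no $u_y$ with $y\ne0$ lies in the Fourier support of $h\otimes f_T$. So w.h.p. $W(f)=W(g\otimes f_T)$.

Since $2^{m/2}\|f'\|_\infty\le2^{v/2}\lambda^{-1/2}\to0$, the third estimate gives $2^m\|g\|_4^4\le2^m\|g\|_\infty^2\to0$. Together with the first estimate, this shows that
$$\kappa(g\otimes w)\to0\quad\text{for every }w\text{ on }\mathbb F_2^v\text{ with }\|w\|_2\le1.\tag3$$

Next, $\nu$ is the $\pi_2$-probability that $2^d\pi_2(u)\le1$. The factor of $\pi_2(u)$ that comes from $T$ lies between a positive constant and 1. Hence (2) gives $\|g\|_2^2=\nu+o(1)$. Also $2^{-m}\|g\|_2^2\le2^{-m-d}|\Sigma|=2^{-m_0}\to0$.

*Independent parts.* Write $f_T=w_0+\dots+w_{J-1}+w_*$, where $w_j$ is the part of $f_T$ on which the distinguished variables equal $p_j$. Put $W_j=W(g\otimes w_j)$ and $W_*=W(g\otimes w_*)$. Then $\|w_j\|_2^2\le2/J$ and $\mathsf EW_*^2\le\|w_*\|_2^2\le1/J$.

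Let $\mathcal G$ be generated by the columns of $A$ other than those of $x_1,\dots,x_{J-1}$. Extend $p_j$ by zeros to a vector of $\mathbb F_2^n$. Then $W_j$ is a function of $\mathcal G$ and $b+Ap_j$. By affine independence, the $J$ vectors $b+Ap_j$ are independent and uniform, and they are independent of $\mathcal G$.

So, given $\mathcal G$, the $W_j$ are independent with mean 0. Their variances are $v_j=\mathsf E[W_j^2\mid\mathcal G]=\mathsf E[W_j^2\mid A]$. By Lemma 11 and (3),
$$\sum_jv_j-\nu\,(1-\|w_*\|_2^2)\to0\ \text{ in probability},\qquad\mathsf EW_j^4\le12/J^2+o(1).$$

*The limit.* For fixed real $z$, Taylor expansion gives
$$\Big|\mathsf E\big[e^{iz\sum_jW_j}\mid\mathcal G\big]-e^{-z^2\sum_jv_j/2}\Big|\le\sum_j\Big(\frac{|z|^3}6\,\mathsf E\big[|W_j|^3\mid\mathcal G\big]+\frac{z^4}8v_j^2\Big).$$
By the fourth-moment bound, the right side has expectation $O_z(J^{-1/2})+o(1)$. Restoring $W_*$ changes the characteristic function by at most $|z|J^{-1/2}$. Hence
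$$\limsup_n\big|\mathsf Ee^{izW(f)}-e^{-\nu z^2/2}\big|=O_z(J^{-1/2}).$$
Since $J$ is arbitrary and $\nu\in[0,1]$, the first claim follows.

For the second claim we may assume $\alpha\le3$, because $m_\alpha$ is increasing. We have $1-\nu\le\lambda^{(\alpha-2)/2}Z_\alpha/Z_2$. By Lemma 5, the logarithm of this bound is
$$-\tfrac\alpha2\,G(\alpha)-\big(\tfrac\alpha2-1\big)(m-m_\alpha)\le-cn.\qquad∎$$

### 4.5 A Proof of the Explicit Curves

When $r<1/(k(k-1))$, the trees account for almost all of $F$. Write $v(U)$ for the number of variables of a component $U$.

**Lemma 14.** *Let $0<r<1/(k(k-1))$. Then $\mathsf E\sum_Uv(U)^2=O(n)$. For each $\alpha\ge0$, in probability,*
$$m_\alpha/n\to s_\alpha,\qquad\mu_\alpha/n\to e_\alpha,\qquad\tfrac1n\log\#F\to\phi .$$

*Proof.* The expected number of paths through $j$ clauses that start at a given variable is at most $(k(k-1)\lceil rn\rceil/n)^j$. So the component of that variable has bounded expected size. This is the first claim.

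It follows that the expected fraction of variables in components with more than $D$ variables is $O(1/D)$. The expected number of cycles of any bounded length is $O(1)$, so $o(n)$ variables lie in smaller components that are not trees. Each of the three quantities is a sum over components, with the term for $U$ in $[0,v(U)]$. Apply Lemma 3 and let $D\to\infty$. ∎

We can now complete the proof of Theorem 2. Lemma 3 gives $\sum_Tc_Tv(T)\le1$, so $s_\alpha$ and $e_\alpha$ are continuous by dominated convergence. Every term of $s_\alpha$ is nondecreasing in $\alpha$, and the one-clause term is strictly increasing. The inequalities $0<s_0<s_2<\phi$ and $e_\alpha>(\phi-s_\alpha)/2$ are limits of those in Lemma 5(c).

Part (a) follows from Lemma 6. For part (c), choose $\alpha>2$ with $s_\alpha<s$ and apply Lemma 13.

For part (b), w.h.p. there is $\alpha_n$ with $m_{\alpha_n}=\lceil sn\rceil$. By Lemma 14 and monotonicity, $\alpha_n\to\alpha$ and $\mu_{\alpha_n}/n\to e_\alpha$ in probability. Also $V_{\alpha_n}\le\sum_Uv(U)^2$, which is at most $Kn$ with probability $1-O(1/K)$. Apply Lemma 10 and let $K\to\infty$. Since $\mathcal S_\alpha$ has no atom at 0, the claim about $\log|\varepsilon|$ follows from the one about $\log\gamma$.

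## 5 Extending the Explicit Region

Theorem 1 holds in the presence of a giant component, but there it leaves three points open. We have not shown that $m_\alpha/n$ converges. We have not excluded exceptional values of $\alpha$ in part (c). We have also not shown that $\nu$ rises from $o(1)$ to $1-o(1)$ within $o(n)$ XOR-clauses.

The last two points would follow from a bound $V_\alpha=O(n)$ that is uniform on compact subsets of $(0,2]$. Lemma 5 provides this bound only on average over $\alpha$. We expect at least the two phase boundaries to persist.

**Conjecture 1.** *Let $k\ge2$ and $0<r<r_k$. Then $m_0/n$ and $m_2/n$ converge in probability to constants $s_0$ and $s_2$. For $m=\lceil sn\rceil$ with $s>s_2$, we have $\nu\to1$ in probability, and for $s<s_2$ we have $\nu\to0$.*

By Theorem 1(e), these limits would be positive, distinct, and strictly below the satisfiability transition.

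## 6 Conclusion

The solution count of a random $k$-CNF-XOR formula has an exact phase, a heavy-tailed phase and a Gaussian phase before it reaches zero. The end of the first is set by the Fourier sparsity of the $k$-CNF part. For $r<1/(k(k-1))$, the start of the last is set by its Fourier entropy. The width of the Gaussian phase is then $\log\#F-m_2$, which is exactly the slack in the entropic uncertainty principle [Hir57] for the uniform distribution on solutions.

For model counting on random formulas, this means that the variance gives the correct scale of the error when cells are large but subexponential. With sufficiently few XOR-clauses, still linear in number, it overstates the typical error by an exponential factor. It would be interesting to know which structured formulas behave in the same way.
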